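# Smoothing Superquantiles by Convolution: Optimal Noise for Vectors and Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A superquantile can be smoothed by regularizing its dual weights (infimal convolution) or by adding noise to its argument (convolution). Laguel, Pillutla, Malick and Harchaoui proved that the two techniques are equivalent for the scalar positive part. They set multivariate convolution aside, partly because the standard bound loses a factor $\sqrt n$. We determine the true loss, optimized over all noise distributions, for superquantiles and their mixtures applied to the entries of a vector or the eigenvalues of a Hermitian matrix. At level $p\ge 1/2$ and in the Euclidean norm, the loss is a constant for vectors and, up to logarithms, $(1-p)^{-1/2}$ for matrices. The standard Gaussian ensemble does lose $\sqrt n$. The matrix noise that avoids this is skewed, has a heavy-tailed spectrum, and contains a random number of rank-one terms. In the operator norm, we find the optimal trade-off up to absolute constants.

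## 1 Introduction

### 1.1 Smoothing with Noise: Old and New

The superquantile [2] of $n$ equiprobable losses is the average of the $k=n(1-p)$ largest ones. Its mixtures are the spectral risk measures [3]. Applied to eigenvalues, the same functions give the largest eigenvalue and the Ky Fan sums of semidefinite optimization and principal component analysis (PCA).

There are two classical ways to smooth these functions. Infimal convolution [4, 5] is well understood, and the optimal smoothings of sublinear functions are characterized in [6]. Convolution [7, 8, 9] is convenient because a subgradient at one perturbed point is an unbiased gradient of the smoothed function. For a Ky Fan sum, this requires only $k$ eigenvectors.

Laguel et al. [1, Sec. 4.4] list four smoothings of the superquantile and prove that three are equivalent. For the fourth, convolution of the superquantile itself, they point to a gradient Lipschitz bound that is worse by $\sqrt n$. We ask how much of this loss remains when the noise is chosen as well as possible.

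The closest earlier results concern particular noises:

- Duchi, Bartlett and Wainwright [7] analyze uniform and Gaussian kernels for general Lipschitz functions.
- D'Aspremont and El Karoui [10] smooth the largest eigenvalue with Gaussian and rank-one perturbations.
- Abernethy, Lee and Tewari [11] and Kotłowski and Warmuth [12] treat Ky Fan sums with Gaussian matrices. The latter conjecture that their Gaussian guarantees for online PCA are the best possible for rotation-invariant noise.

Up to logarithms, all these matrix bounds lose at least $\sqrt n$ against infimal convolution.

Our contributions are organized as follows.

- Section 2 states the optimal trade-off between bias and smoothness for convolution.
- Section 3 proves lower bounds that hold for every integrable noise.
- Section 4 constructs matching noises. It includes a dimension-free stability bound for all eigenvectors of a Gaussian perturbation of an arbitrary matrix.

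### 1.2 Superquantiles and Smoothings: Review and Notation

Let $n\ge2$. The letters $c,C$ denote positive absolute constants. We equip Hermitian matrices with $\langle A,B\rangle=\operatorname{tr}AB$ and the Frobenius, operator and trace norms $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_1$. Vectors are identified with real diagonal matrices. *Invariant* refers to permutations for vectors and to unitary conjugations for matrices.

A matrix has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$, which are coordinate vectors in the vector case. The function $\sigma_j=\lambda_1+\dots+\lambda_j$ is sublinear, with subgradient $P_j=\sum_{a\le j}v_av_a^*$.

Fix weights $w_1\ge\dots\ge w_n\ge0$ that sum to one and are not all equal. The associated spectral risk measure is
$$S_w=\sum_a w_a\lambda_a=w_n\operatorname{tr}+\sum_{j<n}d_j\sigma_j,\qquad d_j=w_j-w_{j+1}.$$
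The superquantile is $\mathbb S_p=\sigma_k/k$, where $k=n(1-p)$ is an integer. We use two parameters:
$$\gamma=\sum_j d_j\min(j,n-j),\qquad \delta=\max_{1\le m\le n/2}\max\Big\{\sum_{m/2<j\le m}d_j,\ \sum_{m/2<j\le m}d_{n-j}\Big\}.$$
Here $\gamma\in(0,1]$ is the weight of the top half minus that of the bottom half, and $\delta$ is the largest drop of $w$ over a dyadic block. Since $2\gamma/n\le w_1-w_n\le2\delta\log_2n$ and $w_n\le1/n$,
$$\gamma w_1/(3\log_2 n)\le\delta\le w_1.\tag{1}$$
For $\mathbb S_p$ with $p\ge1/2$, we have $\gamma=1$ and $\delta=w_1=1/k$.

For a convex approximation $F$ of $S_w$, define the bias and the *cost* by
$$B(F)=\sup(F-S_w)-\inf(F-S_w),\qquad \kappa(F)=B(F)L(F),$$
where $L(F)$ is the Euclidean Lipschitz constant of $\nabla F$. The cost is infinite if $F$ is not differentiable. It is unchanged by the rescaling $\nu F(\cdot/\nu)$, and the iteration bound of accelerated gradient descent is proportional to $\sqrt\kappa$ [5]. We write $L_{\rm op}$ and $\kappa_{\rm op}$ when the Lipschitz constant is taken from the operator norm to the trace norm.

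A *convolution smoothing* is $F_Z(U)=\mathbb E\,S_w(U+Z)$ for an integrable noise $Z$. If $\mathbb EZ$ is a multiple of $I$, Jensen's inequality and subadditivity give
$$B(F_Z)\le\mathbb E\,S_w(Z)-\mathbb E\operatorname{tr}Z/n.\tag{2}$$

We will use four standard facts. Standard complex Gaussian vectors have identity covariance.

**(F1)** A real polynomial $D$ of degree at most two in Gaussian variables satisfies $(\mathbb ED^4)^{1/2}\le9\,\mathbb ED^2$ [13].

**(F2)** Let $A$ be fixed, let $g,g'$ be independent standard complex Gaussian vectors, and let $u\ge1$. Each of $|g^*Ag-\operatorname{tr}A|$ and $|g^*Ag'|$ exceeds $u\|A\|_F$ with probability at most $Ce^{-cu}$ [14].

**(F3)** Let $\eta=\operatorname{Im}z>0$. Adding a Hermitian rank-one matrix to $M$, or compressing $M$ to a hyperplane, changes $\operatorname{tr}(z-M)^{-1}$ by at most $1/\eta$ [15].

**(F4)** Let $x$ be a unit vector, $K$ the compression of $M$ to $x^\perp$, and $h$ the projection of $Mx$ on $x^\perp$. For $\eta=\operatorname{Im}z>0$, the Schur complement formula gives
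$$\sum_b\frac{\eta\,|x^*v_b|^2}{|z-\lambda_b|^2}\le|x^*(z-M)^{-1}x|\le\frac1{\eta+\eta\|(z-K)^{-1}h\|^2}.$$

## 2 The Price of Convolution

### 2.1 Infimal Convolution Review

Our benchmark is the following known fact (see [4, 6]).

**Proposition 1 (Best smoothing).** *For vectors and for matrices, the smallest cost of any smoothing of $S_w$ is $\frac12\|w-\frac1n\mathbf 1\|_2^2$. Infimal convolution attains it.*

*Proof.* Let $\tilde w=w-\frac1n\mathbf1$. The function $S_w$ is the support function of the convex hull of the orbit of $\operatorname{diag}(w)$. Regularizing by $\frac12\|Q-I/n\|_F^2$ gives $L\le1$ and $B\le\frac12\|\tilde w\|_2^2$.

Conversely, averaging over the symmetry group increases neither $B$ nor $L$, and it makes $\nabla F(0)$ a multiple of $I$. At $U=\operatorname{diag}(\tilde w)/L$ we then have $F(U)-F(0)\le\|\tilde w\|_2^2/(2L)$, while $S_w(U)=\|\tilde w\|_2^2/L$. ∎

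### 2.2 Optimal Convolution

Our main result compares this benchmark with the best convolution.

**Theorem 2 (Euclidean norm).** *With the infimum taken over all integrable noises,*
$$\begin{aligned}
c\,\gamma\delta&\le\inf_Z\kappa(F_Z)\le\gamma w_1&&\text{for vectors,}\\
c\sqrt{n\gamma\delta^3}&\le\inf_Z\kappa(F_Z)\le C\sqrt{nw_1^3}\,\log^8n&&\text{for matrices.}
\end{aligned}$$

Suppose that $\gamma$ is bounded below, that is, the risk measure stays away from the mean. By (1), the optimal costs are then $w_1$ and $\sqrt n\,w_1^{3/2}$, up to logarithms.

**Theorem 3 (Operator norm).** *For the matrix superquantile $\mathbb S_p$ with $p\ge1/2$,*
$$c\,(1-p)^{-1/2}\le\inf_Z\kappa_{\rm op}(F_Z)\le C(1-p)^{-1/2}.$$
*The Gaussian unitary ensemble (GUE) attains the upper bound.*

For comparison, the cost stated in [11] for the real Gaussian ensemble is $O(\sqrt{n\log n})$ at every level. Infimal convolution with the von Neumann entropy has $\kappa_{\rm op}\le\log\frac1{1-p}$, by the quantum Pinsker inequality.

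**Example (Superquantile).** For $p\ge1/2$, the costs are as follows. The Euclidean entry for the GUE is proved in Remark 2.

| | Vectors, Euclidean | Matrices, Euclidean | Matrices, operator norm |
|---|---|---|---|
| Infimal convolution | $p/(2k)$ | $p/(2k)$ | $\le\log\frac1{1-p}$ |
| Best convolution | $\asymp1/k$ | $(1-p)^{-1/2}/k$, up to logarithms | $\asymp(1-p)^{-1/2}$ |
| GUE convolution | not applicable | $\asymp\sqrt n/k$ | $\asymp(1-p)^{-1/2}$ |

Thus, at a fixed level $p$, no power of the dimension separates convolution from infimal convolution. For the largest eigenvalue, every noise loses $\sqrt n$ in the Euclidean norm.

## 3 Lower Bounds for Every Noise

We first show that noise cannot mix two slightly separated blocks placed above the rest of the spectrum. The matrix argument is a non-asymptotic form of the resolvent method for outliers [16].

**Lemma 4 (Separation).** *Let $Z$ be integrable, invariant, traceless, and not almost surely zero. Let $\Pi_1,\Pi_2$ be coordinate projectors of rank $m\le n/2$ with $\Pi_1\Pi_2=0$. Put $\varepsilon=\mathbb E\|Z\|_1/n$, $b_m=\mathbb E\sigma_m(Z)$, $\theta=10^{-5}$, and*
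$$t=32\varepsilon\ \text{ for vectors},\qquad t=2\theta^{-2}\sqrt{b_m\varepsilon/n}\ \text{ for matrices}.$$
*For some $s$, the matrix $M=(s+t)\Pi_1+(s-t)\Pi_2+Z$ satisfies $\mathbb E\langle P_m(M),\Pi_1\rangle\ge7m/8$, however ties are broken.*

*Proof.* For vectors, choose $s$ so large that, with probability at least $15/16$, the $2m$ block coordinates exceed all the others. On this event, pair each first-block coordinate outside the top $m$ with a second-block coordinate inside it. Each pair contains an index with $|Z_i|\ge t$. The two blocks contain at most $2m/32$ such indices in expectation, which gives the result.

For matrices, take $s=4b_m/(\theta^2m)$ and rescale so that $s=1$. The sequence $j\mapsto\sigma_j(Z)$ is concave, vanishes at $0$ and $n$, and has maximum $\|Z\|_1/2$. Therefore
$$\sigma_j(Z)\ge\frac{\min(j,n-j)}{2n}\|Z\|_1,\qquad \sigma_i(Z)\le2\sigma_m(Z)\quad(i\le m).\tag{3}$$
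In particular, $\beta:=\varepsilon/\theta\le\theta/2$ and $t^2=\beta m/(\theta n)\le1/4$. By Markov's inequality, with probability at least $1-2\theta$,
$$\sigma_m(Z)\le\theta m\quad\text{and}\quad\|Z\|_1\le\beta n.$$
Condition on such a spectrum. By invariance, we may regard $Z$ as fixed and $\Pi_i=V_iV_i^*$, where $V=(V_1,V_2)$ is a uniformly random $n\times2m$ isometry.

*Step 1: a nearly scalar resolvent.* Let $Z_0=\min(Z,\frac12)$. By (3), $Z-Z_0$ has rank $r\le4\theta m$. For $\lambda\ge3/4$ and $\zeta\le1/2$,
$$|(\lambda-\zeta)^{-1}-\lambda^{-1}|\le\min(6|\zeta|,4).$$
By continuity, some $\lambda\in[3/4,2]$ makes $R=(\lambda-Z_0)^{-1}$ have trace $n$. The traceless matrix $A=R-I$ then satisfies $\|A\|_F^2\le\|R-I/\lambda\|_F^2\le24\beta n$.

Every entry of $E=V^*AV$ has second moment at most $\|A\|_F^2/(n^2-1)$. Hence
$$\mathbb E\|AV_1\|_F^2\le24\theta m,\qquad\mathbb E\|E\|_F^2\le128\,\theta t^2m.\tag{4}$$

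*Step 2: few eigenvalues exceed $\lambda$.* Let $D=\operatorname{diag}((1+t)I,(1-t)I)$. The matrices $VDV^*-R^{-1}$ and $V^*RV-D^{-1}$ have the same number of positive eigenvalues. The second diagonal block of the latter is $E_{22}-\frac t{1-t}I$. By interlacing, the spectral projector $Q$ of $M$ on $(\lambda,\infty)$ satisfies
$$\operatorname{rank}Q\le m+r+\|E\|_F^2/t^2.$$

*Step 3: $Q$ contains most of $\Pi_1$.* Choose an isometry $T$ with at least $m-r$ columns such that $(Z-Z_0)RV_1T=0$. Direct computation gives
$$(M-\lambda-t)RV_1T=(VDV^*AV_1-tAV_1)T.$$
On the range of $I-Q$, we have $|M-\lambda-t|\succeq tI$. Since $V_1=RV_1-AV_1$, it follows that
$$\|(I-Q)V_1T\|_F\le2\|AV_1\|_F+2\|E\|_F/t.$$
The projectors $P_m$ and $Q$ are nested, so
$$\langle P_m,\Pi_1\rangle\ge\langle Q,\Pi_1\rangle-(\operatorname{rank}Q-m)_+\ge m-2r-8\|AV_1\|_F^2-9\|E\|_F^2/t^2.$$
By (4), the conditional expectation is at least $(1-1352\theta)m$. The excluded spectra cost at most $2\theta m$ more. ∎

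*Proof of the lower bounds in Theorems 2 and 3.* Averaging $F_Z$ over the symmetry group, we may take $Z$ invariant. We may also take it traceless, since this changes $F_Z$ by a constant. Then $\mathbb EZ=0$. The noise $Z=0$ has infinite cost, so we exclude it.

Along the ray through a point where $S_w$ is differentiable, $F_Z-S_w$ tends to zero by dominated convergence. Comparing with the origin gives $B\ge\sum_jd_jb_j$, where $b_j=\mathbb E\sigma_j(Z)\ge0$.

Changing the signs of $U$ and $Z$ exchanges $d_j$ and $d_{n-j}$, up to a linear term. We may therefore assume that $\delta=\sum_{m/2<j\le m}d_j$ for some $m\le n/2$. Inequality (3), which also holds for vectors, and the concavity of $j\mapsto b_j$ give
$$B\ge\gamma\varepsilon/2,\qquad B\ge\delta b_m/2.\tag{5}$$

Take $s,t$ from Lemma 4 and set $H=\Pi_1-\Pi_2$. Each function $u\mapsto\mathbb E\sigma_j(s\Pi_1+s\Pi_2+uH+Z)$ is even and convex. Its subgradient $\mathbb E\langle P_j,H\rangle$ at $u=t$ is therefore nonnegative. For $m/2<j\le m$, we have the stronger bound
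$$\mathbb E\langle P_j,H\rangle\ge j-2\,\mathbb E\langle P_m,I-\Pi_1\rangle\ge m/4.$$
The derivative of $F_Z$ along $H$ thus grows from $0$ at $u=0$ to at least $\delta m/4$ at $u=t$. Since $\|H\|_F^2=2m$ and $\|H\|_{\rm op}=1$,
$$L\ge\delta/(8t),\qquad L_{\rm op}\ge\delta m/(4t).$$
By (5), $t\le64B/\gamma$ for vectors and $t\le CB/\sqrt{n\gamma\delta}$ for matrices. This gives the lower bounds of Theorem 2. For Theorem 3, take $m=k$, $\gamma=1$ and $\delta=1/k$. ∎

## 4 Optimal Noises

### 4.1 Uniform Noise for Vectors

The vector bound follows from an argument familiar in online learning [8, 9]. Let the $Z_i$ be independent and uniform on $[-\frac12,\frac12]$. Then $\mathbb E\sigma_j(Z)\le\frac12\min(j,n-j)$, so (2) gives $B\le\gamma/2$.

The $i$-th partial derivative of $\mathbb E\sigma_j(u+Z)$ is the probability that coordinate $i$ is among the $j$ largest. It is $1$-Lipschitz in $u_i$, nonincreasing in the other coordinates, and unchanged by a common shift. The Hessian therefore exists almost everywhere, with diagonal entries at most $1$, nonpositive off-diagonal entries, and zero row sums. Its norm is at most $2$. Hence $L\le2w_1$ and $\kappa\le\gamma w_1$.

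### 4.2 Gaussian Matrices and Eigenvector Stability

Suppose that the matrix noise $Z$ has a density. Almost surely, a fixed segment translated by $Z$ avoids the matrices with a repeated eigenvalue, which have codimension three. Second-order perturbation theory and Tonelli's theorem give
$$\langle\nabla F_Z(U+H)-\nabla F_Z(U),H\rangle=\sum_jd_j\int_0^1\mathbb E\,q_j(U+tH+Z)\,dt,\tag{6}$$
where
$$q_j=2\sum_{a\le j<b}\frac{|v_b^*Hv_a|^2}{\lambda_a-\lambda_b}.$$
By convexity, a uniform bound $L\|H\|^2$ on (6) makes the gradient $L$-Lipschitz for that norm.

Let $\Gamma$ be a GUE matrix, with density proportional to $e^{-\operatorname{tr}\Gamma^2/2}$. Recall that $\mathbb E\|\Gamma\|_{\rm op}\le C\sqrt n$. Aizenman et al. [17] bound $(\lambda-U-\Gamma)^{-1}x$ for fixed $\lambda$ and $x$ by resampling one row. We adapt this idea to the case where $\lambda$ is an eigenvalue and $x$ depends on its eigenvector.

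**Proposition 5 (Eigenvector stability).** *Let $M=U+\Gamma$, where $U$ is any fixed Hermitian matrix. Fix $a$, and let $x$ be a measurable function of the line $\mathbb Cv_a$ with $\|x\|\le1$. Then, for every $r\ge1$,*
$$\mathbb E\sum_{b\ne a}\frac{|x^*v_b|^2}{(\lambda_a-\lambda_b)^2}\le3,\qquad\mathbb E\sum_{b\ge a+r}\frac{|x^*v_b|^2}{(\lambda_a-\lambda_b)^2}\le\frac{324}r.$$

*Proof.* We may assume that $x=x(v)$ is a unit vector orthogonal to $v$. Parametrize a matrix with one marked eigenvector as $M=\lambda vv^*+N$, where $N$ acts on $v^\perp$. Moving $v$ in a direction $\dot v\perp v$ changes the off-diagonal block by $(\lambda-N)\dot v$. The Jacobian is therefore a constant times $\det(\lambda-N)^2$.

In $v^\perp=\mathbb Cx\oplus\{v,x\}^\perp$, write
$$N=\begin{pmatrix}\xi&h^*\\h&K\end{pmatrix},\qquad R=(\lambda-K)^{-1},\qquad D=\lambda-\xi-h^*Rh.$$
Then $\det(\lambda-N)=D\det(\lambda-K)$. For fixed $v$, the Gaussian density factorizes over these blocks. By the area formula, there is a measure $\pi$ on triples $(\mathbb Cv,\lambda,K)$ such that, for every $\Phi\ge0$,
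$$\mathbb E\sum_b\Phi(\mathbb Cv_b,M)=\int\mathbb E'[D^2\Phi]\,d\pi.\tag{7}$$
Under $\mathbb E'$, the scalar $\xi$ is a real Gaussian of variance one. The vector $h$ is an independent complex Gaussian with identity covariance and some mean $h_0$.

Let $\mathcal A$ be the set of triples for which $K$ has $a-1$ or $a-2$ eigenvalues above $\lambda$. By interlacing, $\mathcal A$ holds whenever the marked eigenvalue has index $a$. On $\mathcal A$, its index lies in $\{a-1,a,a+1\}$. Hence (7) gives
$$\int_{\mathcal A}\mathbb E'D^2\,d\pi\le3.\tag{8}$$

Let $Y$ and $Y_r$ denote the two sums in the statement, formed at the marked eigenvalue. Since $(\lambda-N)^{-1}x=(1,Rh)/D$,
$$\mathbb E'[D^2Y]=1+\|R\|_F^2+\|Rh_0\|^2\le\operatorname{Var}'D\le\mathbb E'D^2.$$
Together with (7) and (8), this proves the first bound, and also the second for $r\le3$.

Now let $r\ge4$. Let $h_J$ be the projection of $h$ on the eigenvectors of the $r-1$ largest eigenvalues of $K$ below $\lambda$. If there are fewer such eigenvalues, then $Y_r=0$.

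When $Y_r\ne0$, let $\lambda-\eta$ be the $r$-th largest eigenvalue of $N$ below $\lambda$. By interlacing, the selected eigenvalues of $K$ lie in $[\lambda-\eta,\lambda)$. Applying (F4) to $N$ at $z=\lambda+i\eta$ gives
$$Y_r\le\frac2{\eta^2\|(z-K)^{-1}h\|^2}\le\frac4{\|h_J\|^2}.$$
The variable $\|h_J\|^2$ stochastically dominates a Gamma variable of shape $r-1$. By Cauchy–Schwarz and (F1),
$$\mathbb E'[D^2Y_r]\le\frac{36\,\mathbb E'D^2}{\sqrt{(r-2)(r-3)}}\le\frac{108}r\,\mathbb E'D^2.$$
We conclude with (7) and (8). ∎

*Proof of the upper bound in Theorem 3.* Let $\|H\|_{\rm op}\le1$. By Cauchy–Schwarz and Proposition 5 with $x=Hv_a$,
$$\mathbb Eq_k\le2\sum_{a\le k}\Big(\mathbb E\sum_{b>k}\frac{|v_b^*Hv_a|^2}{(\lambda_a-\lambda_b)^2}\Big)^{1/2}\le\sum_{r=1}^k\frac{36}{\sqrt r}\le72\sqrt k.$$
Thus $L_{\rm op}(F_\Gamma)\le72/\sqrt k$, while (2) gives $B(F_\Gamma)\le C\sqrt n$. ∎

**Remark 1 (No gap is needed).** With $x=Hv_a$, Proposition 5 bounds the derivative of any eigenvector of $U+\Gamma$ in a fixed direction $H$:
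$$\mathbb E\|\dot v_a\|^2\le3\|H\|_{\rm op}^2.$$
The eigenvalue gaps can be of order $n^{-1/2}$, so the usual gap-based bound would give $n\|H\|_{\rm op}^2$.

**Remark 2 (The GUE in the Euclidean norm).** For $\mathbb S_p$ with $p\ge1/2$, we have $\kappa(F_\Gamma)\asymp\sqrt n/k$. The upper bound follows from Proposition 5 and (10) below.

For the lower bound, take $U=\operatorname{diag}(s,\dots,s,t,-t,-s,\dots,-s)$ with $t$ in position $k$, and let $s\to\infty$. The middle $2\times2$ block decouples. The derivative of $F_\Gamma$ in $t$ then grows from $0$ to $1/(2k)$ over an interval of constant length. So $L\ge c/k$, while (5) gives $B\ge c\sqrt n$.

### 4.3 Heavy Tails and Random Rank

Let $k=\lceil1/w_1\rceil\le n$ and $\ell=\lceil C_0\log n\rceil$, where $C_0$ is a large absolute constant. Define
$$Z=\frac\Gamma{\sqrt n}-\sum_{i=1}^n\frac{G_iG_i^*}{\ell\,i}+\sum_{i=1}^{J}\frac{g_ig_i^*}{y_i}-\sum_{i=1}^{J'}\frac{g_i'g_i'^*}{y_i'}.\tag{9}$$
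All ingredients are independent:

- the $n\times\ell$ matrices $G_i$ and the vectors $g_i,g_i'$ are standard complex Gaussian;
- the scalars $y_i,y_i'$ are uniform on $[1,n+1]$;
- the integers $J,J'$ are uniform on $\{0,\dots,k-1\}$.

For a unit vector $x$, put
$$x_b=|x^*v_b|^2,\qquad W_a(x)=\sum_{b\ne a}\frac{x_b}{|\lambda_a-\lambda_b|}.$$

**Proposition 6 (Spreading estimate).** *For the noise (9), every fixed $U$, every fixed unit vector $x$ and every index $a$, the matrix $M=U+Z$ satisfies*
$$\mathbb EW_a(x)\le C\sqrt{n/k}\,\log^7n.$$

We explain the mechanism here and give the proof in the Appendix. Near a given eigenvalue, let $\rho$ be the density of eigenvalues and $\tau$ the trace of the resolvent. Up to logarithms, the second term of (9) spreads $x$ over a spectral window of width at least $\rho/|\tau|$. This is weak only when $|\tau|$ is large. In that case, one more rank-one term is likely to shift the indices of nearby eigenvectors. The random counts $J,J'$ then make it unlikely that $x$ is concentrated near a prescribed index. Balancing the two effects gives $\sqrt{n/k}$.

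*Proof of the matrix upper bound in Theorem 2.* Diagonalize $H=\sum_i\alpha_iu_iu_i^*$. Then
$$q_j\le2\sum_{b>j}\frac{\|Hv_b\|^2}{\lambda_j-\lambda_b}\le2\sum_i\alpha_i^2W_j(u_i).\tag{10}$$
By (6) and Proposition 6, $L\le Cw_1\sqrt{nw_1}\log^7n$.

For the bias, we apply (2) and subadditivity to the four terms of (9). The Gaussian term contributes at most $C$. The positive term contributes at most $w_1$ times its expected trace, which gives $w_1k\log(n+1)\le2\log(n+1)$. Each negative term has $S_w\le0$ and expected trace at least $-Cn\log n$. Hence $B\le C\log n$. ∎

**Remark 3 (Online PCA).** By the reduction in [9], a convolution of cost $\kappa$ yields a perturbed-leader algorithm with regret $O(\sqrt{\kappa T})$. For Hermitian rank-$k$ PCA with gains of Frobenius norm at most one, the noise (9) gives $O(\sqrt{kT}\,(n/k)^{1/4}\log^4n)$. The Gaussian bound of [12] is $O(\sqrt{kT}\,n^{1/4})$, for real rank-one gains.

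## 5 Conclusion

We have completed, quantitatively, the comparison of smoothings begun in [1]. For the superquantile of a vector, convolution matches infimal convolution up to a constant. For a matrix, its Euclidean price is $(1-p)^{-1/2}$ up to logarithms, and the GUE does not attain this price when $k$ is large.

Three points remain open. We have not optimized the power of $\log n$ in Theorem 2. Its bounds need not match when $\gamma\to0$. Finally, our matrix smoothings apply to real symmetric arguments by restriction, but the noise itself is complex, and we have not proved the upper bounds with real noise.

## Appendix: Proof of Proposition 6

The proof uses three classical tools: rank-one spectral averaging [18], delocalization through minors [19], and leave-one-out resolvent identities [15].

Fix $U$ and $x$, write $W_a=W_a(x)$, and let $\overline W=\max_a\mathbb EW_a$. Conditioning on everything except $\Gamma$ and rescaling Proposition 5 gives
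$$\mathbb E\sum_{b\ne a}\frac{x_b}{(\lambda_a-\lambda_b)^2}\le3n.\tag{11}$$
In particular, $\overline W$ is finite. We will bound $\overline W$ in terms of its own square root.

### A.1 Effect of the Random Rank

Let $M'=M+gg^*/y$, where $(g,y)$ is a fresh copy of $(g_1,y_1)$. Primes denote the spectral data of $M'$. Set
$$f_a^+(M)=n\,\mathbb E_{g,y}\|(I-P_a')v_a\|^2,\qquad f_a=f_a^+(M)+f^+_{n+1-a}(-M).$$
Put $\chi_b=|v_b^*g|^2$; these are independent standard exponential variables. The eigenvalue $\lambda_j'$ is the solution in $(\lambda_j,\lambda_{j-1})$, with $\lambda_0=\infty$, of
$$\phi(u):=\sum_b\frac{\chi_b}{u-\lambda_b}=y.$$
Its eigenvector is proportional to $(\lambda_j'-M)^{-1}g$.

*Claim 1: For every $a$, $\mathbb E[x_af_a]\le2n/k+2\overline W$.*

The formula for the eigenvector gives
$$|v_b^*v_j'|^2=\frac{\chi_b}{(\lambda_j'-\lambda_b)^2}\left|\frac{d\lambda_j'}{dy}\right|.$$
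For $b>a$, we sum over $j\le a$ and change variables to obtain
$$n\,\mathbb E_{g,y}\|P_a'v_b\|^2\le\int_{\lambda_a}^\infty\frac{du}{(u-\lambda_b)^2}=\frac1{\lambda_a-\lambda_b}.$$
The phases of the coordinates $v_b^*g$ are independent and uniform, so $\mathbb E_{g,y}P_a'$ is diagonal in the basis $(v_b)$. Hence
$$n\,\mathbb E_{g,y}[x^*P_a'x-x^*P_ax]\le W_a-x_af_a^+(M).$$

Now $M'$ has the law of $M$ with $J$ replaced by $J+1$. Since $J$ is uniform on $k$ consecutive values, the full expectation of the left side telescopes and is at least $-n/k$. Thus $\mathbb E[x_af_a^+(M)]\le n/k+\overline W$. The same argument for $-M$ and $J'$ proves the claim.

*Claim 2: Let $\tau_a=\sum_{b\ne a}(\lambda_a-\lambda_b)^{-1}$ and $\beta_a^2=\sum_{b\ne a}(\lambda_a-\lambda_b)^{-2}$. Then $\min(|\tau_a|,n)\le C(f_a+1+\beta_a)$.*

Replacing $M$ by $-M$ if necessary, it suffices to treat $\tau_a\ge32(1+\beta_a)$. By independence and the Chebyshev and Markov inequalities, with probability at least $c$,
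$$1\le\chi_a\le2,\qquad\sum_{b\ne a}\frac{\chi_b}{\lambda_a-\lambda_b}\ge\frac34\tau_a,\qquad\sum_{b\ne a}\frac{\chi_b}{(\lambda_a-\lambda_b)^2}\le4\beta_a^2.$$
Consider the interval $[\lambda_a-8/\tau_a,\lambda_a)$. Its length is at most half the distance from $\lambda_a$ to any other eigenvalue. On the above event, $\phi\ge\tau_a/2$ at its left end, and $\phi\to-\infty$ at its right end. For $1\le y\le\tau_a/2$, the interval therefore contains $\lambda'_{a+1}$.

The vector $(\lambda'_{a+1}-M)^{-1}g$ has squared component at least $\tau_a^2/64$ along $v_a$. Its remaining squared norm is at most $16\beta_a^2\le\tau_a^2/64$. Hence $|v_a^*v'_{a+1}|^2\ge1/2$. Integrating in $y$ gives $f_a^+\ge c\min(\tau_a,n)$.

### A.2 Effect of the Heavy Tail

Let $K$ be the compression of $M$ to $x^\perp$, with eigenvalues $\mu_j\in[\lambda_{j+1},\lambda_j]$. Let $h$ be the projection of $Mx$ on $x^\perp$.

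Let $\mathcal F$ be the $\sigma$-field generated by $J,J'$, the scalars $y_i,y_i'$, the compression of $\Gamma$, and the projections on $x^\perp$ of all Gaussian columns in (9). Then $K$ is $\mathcal F$-measurable. Given $\mathcal F$, the vector $h$ is a complex Gaussian, possibly not centered, with covariance
$$\Sigma\succeq\frac In+\sum_{i=1}^n\frac{\widetilde G_i\widetilde G_i^*}{(\ell i)^2},\tag{12}$$
where $\widetilde G_i$ is the projection of $G_i$.

Fix $j\in\{1,\dots,n-1\}$ and a scale $\eta\in\{1,\frac12,\frac14,\dots\}$ with $\eta\ge1/n$. Let $e$ be the point of $\eta\mathbb Z$ nearest to $\mu_j$, and let $z$ have real part $e$ and imaginary part $\eta$. Define
$$R=(z-K)^{-1},\qquad\tau=\operatorname{tr}R,\qquad\rho=|\operatorname{Im}\tau|=\eta\|R\|_F^2,$$
$$X=X_{j,\eta}=\frac1\eta\sum_{|\lambda_b-e|\le2\eta}x_b,\qquad\omega=\min\{1,\eta\operatorname{tr}R\Sigma R^*\}.$$
Note that $X\le n$ and $|\tau|\ge\rho\ge1/(2\eta)\ge1/2$.

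Split $W_a$ according to the distance $|\lambda_a-\lambda_b|$. Distances above $1$ contribute at most $1$. By (11), distances below $1/n$ contribute at most $3$ in expectation. A distance in $(\eta/2,\eta]$ places $\lambda_b$ within $\eta$ of $\mu_a$ or $\mu_{a-1}$. Consequently,
$$\overline W\le4+C\ell\max_{j,\eta}\mathbb EX_{j,\eta}.\tag{13}$$

*Claim 3: $\mathbb E[\omega X]\le C\ell$.*

By (F4), $X\le5/(\eta+\eta\|Rh\|^2)$. Whatever the conditional mean of $h$, for $u\ge0$ we have
$$\mathbb E\big[\exp(-u\eta\|Rh\|^2)\mid\mathcal F\big]\le\det(I+u\eta R\Sigma R^*)^{-1}\le(1+u\omega)^{-1}.$$
Therefore
$$\mathbb E[\omega X\mid\mathcal F]\le5\int_0^\infty\frac{\omega\exp(-u\eta)}{1+u\omega}\,du\le5\big(1+\log(1+n)\big).$$

*Claim 4: On an event $\mathcal G$ of probability at least $1-1/n$, we have $1/\omega\le1+C\ell^3\min(|\tau|,n)/\rho$.*

For $i\le n$, write $G=\widetilde G_i$ and $y=\ell i$. Let $R_0$ be the resolvent of $K+GG^*/y$, a matrix that is independent of $G$. At a deterministic point $z$, with probability at least $1-C\ell^2\exp(-c\ell)$,
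$$\tfrac\ell2\|R_0\|_F^2\le\|R_0G\|_F^2\le2\ell\|R_0\|_F^2,\qquad\|G^*R_0G\|_{\rm op}\le|\operatorname{tr}R_0|+\ell^2\|R_0\|_F.\tag{14}$$
The first estimate is Chernoff's bound for a convex combination of Gamma variables of shape $\ell$. The second follows by applying (F2) to each entry.

Since $\mathbb E\|Z\|_{\rm op}\le Cn\log n$, we have $\|Z\|_{\rm op}\le Cn^3$ with probability at least $1-1/(2n)$. By Weyl's inequality, $e$ then belongs to a deterministic set of at most $Cn^5$ grid points. For $C_0$ large, a union bound gives an event $\mathcal G$ of probability at least $1-1/n$ on which (14) holds at our random $z$ for all $i$.

We work on $\mathcal G$. By (F3), $|\operatorname{tr}R_0|\le|\tau|+\ell/\eta\le3\ell|\tau|$, and so
$$\|R_0\|_F^2\le|\operatorname{tr}R_0|/\eta\le6\ell|\tau|^2.$$
If $i\ge i_0:=\lceil12\ell^2|\tau|\rceil$, then (14) gives $\|G^*R_0G\|_{\rm op}\le y/2$. The Woodbury identities are
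$$R=R_0-R_0G(y+G^*R_0G)^{-1}G^*R_0,\qquad RG/y=R_0G(y+G^*R_0G)^{-1}.$$
Since $R_0$ is normal, the first gives $\|R-R_0\|_F\le4\ell\|R_0\|_F^2/y\le\|R_0\|_F$. Thus $\|R_0\|_F\ge\|R\|_F/2$, and the second gives
$$\frac{\|RG\|_F^2}{y^2}\ge\frac{\|R\|_F^2}{18\,\ell\,i^2}.$$

If $i_0\le n/2$, summing over $i\ge i_0$ in (12) yields $\eta\operatorname{tr}R\Sigma R^*\ge c\rho/(\ell^3|\tau|)$. The first term of (12) always yields $\eta\operatorname{tr}R\Sigma R^*\ge\rho/n$. This also covers the case $i_0>n/2$, where $n\le C\ell^2|\tau|$. The claim follows.

### A.3 Combining the Two Effects

*Claim 5: Almost surely,*
$$\frac{X\min(|\tau|,n)}\rho\le CX+C\sum_{a=1}^n\frac{x_af_a+W_a}{1+|a-j|}.$$

Assume $X>0$ and let $\mathcal I=\{a:|\lambda_a-e|\le4\eta\}$. This is an interval of indices containing $j$ or $j+1$. By interlacing, at least $\max(|\mathcal I|-1,1)$ eigenvalues of $K$ lie within $4\eta$ of $e$. Hence
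$$\eta\rho\ge|\mathcal I|/34\ge(1+|a-j|)/68\qquad(a\in\mathcal I).\tag{15}$$

Take $b$ with $|\lambda_b-e|\le2\eta$, and put $\Lambda_b=\sum_{a\in\mathcal I\setminus\{b\}}|\lambda_a-\lambda_b|^{-1}$. By (F3),
$$|\operatorname{tr}(z-M)^{-1}-\tau|\le2\rho,\qquad\text{so}\qquad\sum_a|z-\lambda_a|^{-2}\le3\rho/\eta.$$
For $a\notin\mathcal I$, we have $|\lambda_b-\lambda_a|\ge|z-\lambda_a|/3$. It follows that
$$\sum_{a\notin\mathcal I}\Big|\frac1{\lambda_b-\lambda_a}-\frac1{z-\lambda_a}\Big|\le27\rho,\qquad\sum_{a\notin\mathcal I}\frac1{(\lambda_b-\lambda_a)^2}\le54\rho^2.$$
Also, $\sum_{a\in\mathcal I}|z-\lambda_a|^{-1}\le34\rho$ by (15). Thus both $|\tau-\tau_b|$ and $\beta_b$ are at most $\Lambda_b+C\rho$, and Claim 2 gives
$$\min(|\tau|,n)\le C(f_b+\Lambda_b+\rho).$$
Multiply by $x_b/(\eta\rho)$ and sum over these indices $b$. Since $\sum_bx_b\Lambda_b\le\sum_{a\in\mathcal I}W_a$, the claim follows from (15).

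We can now conclude. Let $A=\mathbb E[X\mathbf 1_{\mathcal G}]$. Claims 4, 5 and 1 give
$$\mathbb E[X\mathbf 1_{\mathcal G}/\omega]\le C\ell^3A+C\ell^4(n/k+\overline W).$$
By Cauchy–Schwarz and Claim 3,
$$A^2\le C\ell^4A+C\ell^5(n/k+\overline W).$$
Since $X\le n$, we have $\mathbb EX\le A+1$. Substituting in (13) yields
$$\overline W\le C\ell^5+C\ell^{7/2}\sqrt{n/k+\overline W}.$$
As $\overline W$ is finite, this implies $\overline W\le C\ell^7+C\ell^{7/2}\sqrt{n/k}$, which proves Proposition 6. ∎
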